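# The Sample Complexity of Decentralized Decision Making with Independent Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

A team of agents shares one payoff, but each agent observes only its own random inputs. We ask how many recorded input realizations are needed to learn a near-optimal policy for the team when the inputs are independent and their laws are unknown. General bounds for learning on product distributions require small supports or monotonicity. We assume neither.

For one-stage teams with $N$ joint actions, we show that the minimax sample complexity is $\tilde\Theta(\log^2N/\epsilon^2)$, whereas $\mathcal O(\log N/\epsilon^2)$ samples suffice if the agents pool their observations. For $H$ stages and $N$ joint action sequences, $\tilde{\mathcal O}(H^2\log^2N/\epsilon^2)$ samples suffice. If the agents also observe public noise as time passes, two agents can require $\Omega(2^H/\epsilon^2)$ samples even though $\log N=\mathcal O(H\log H)$. Our analysis also shows that $\mathcal O(1/\epsilon^2)$ random variables determine the value of a dense constraint satisfaction problem to within $\epsilon$, improving the classical $\mathcal O(1/\epsilon^4)$ bound to the optimal order.

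| Setting | Earlier bound | This work |
|---|---|---|
| One stage, two agents | $\mathcal O(K/\epsilon^2)$ (Guo et al. 2021) | $\tilde\Theta(\log A_1\log A_2/\epsilon^2)$ |
| One stage, $k$ agents | $\mathcal O(kK/\epsilon^2)$ (Guo et al. 2021) | $\tilde\Theta(\log^2N/\epsilon^2)$ |
| $H$ stages, private inputs | $\mathcal O(kHK/\epsilon^2)$ (Guo et al. 2021) | $\tilde{\mathcal O}(H^2\log^2N/\epsilon^2)$ |
| $H$ stages, private and public inputs | $\mathcal O(kHK/\epsilon^2)$ (Guo et al. 2021) | $\Omega(2^H/\epsilon^2)$ |
| Dense CSP, fixed arity and alphabet | $\mathcal O(1/\epsilon^4)$ (Mathieu and Schudy 2008) | $\Theta(1/\epsilon^2)$ |

*Table 1: Samples needed for error $\epsilon$. Here $K$ is the largest support size of an input, which may be infinite, and $A_j$ is the number of action sequences of agent $j$. A tilde hides the squared logarithm of the displayed bound.*

## 1 Introduction

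**Motivations.** In many planning problems the dynamics and rewards are known, and only the laws of external inputs, such as demands or arrivals, must be learned. A recorded input can then be replayed against any decision. For one decision maker, replay combined with dynamic programming gives guarantees that do not depend on the number of states.

Many systems have several decision makers, each with its own observations. Dynamic programming over observed histories no longer applies, because an agent's best action depends on the entire policies of the others. When observations are continuous, those policies form a class rich enough to memorize any sample. This leads to our question:

> *How many samples does a team need to learn a near-optimal decentralized policy, if nothing is assumed about its inputs except independence?*

**Systems of Interest.** There are $k$ agents and $H$ stages. At stage $t$, agent $j$ sees a private input $x_{j,t}$ and chooses an action
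$$a_{j,t}=\pi_{j,t}(x_{j,1},\dots,x_{j,t})$$
from a finite set. The team receives a known bounded function of all inputs and actions. The input spaces are arbitrary, and the payoff need not be smooth, monotone or additive.

For $H=1$, this is a team decision problem (Radner 1962) with independent observations, also called a free game. For larger $H$, it covers agents whose local states follow known dynamics $s_{j,t}=f_j(s_{j,t-1},a_{j,t-1},x_{j,t})$ and who are coupled through their rewards. An example is a group of buildings that operate their own batteries and pay a joint peak-load charge.

**Contributions.**

- We give a procedure that converts any solution of the sampled problem into a policy for the true problem. Its loss does not depend on the input spaces (Theorem 1).
- We prove a lower bound that matches it, up to a logarithmic factor, for every fixed horizon. For two agents, the logarithms of the action counts multiply rather than add (Theorem 2).
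- We show that combining private inputs with public noise can make learning exponentially harder (Theorem 3).
- We treat agents that must share one decision rule. This gives the optimal subsampling rate for dense constraint satisfaction problems, or CSPs (Theorem 4).

Table 1 compares these results with the best earlier bounds that we know of.

## 2 Related Literature

**Learning on Product Distributions.** Guo et al. (2021) asked whether independence can replace assumptions on the hypothesis class. For $m$ coordinates, they proved bounds of $\mathcal O(mK/\epsilon^2)$ for supports of size $K$ and $\tilde{\mathcal O}(m/\epsilon^2)$ under strong monotonicity. We use their product empirical distribution. For a single decision maker, Agarwal, Ghuge, and Nagarajan (2024) study semi-bandit learning of monotone problems, and Harada, Kawase, and Sumita (2026) go beyond monotonicity. Kearns, Mansour, and Ng (2002) showed that sampled dynamic programming needs no bound on the number of states.

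**Decentralized Control.** Team problems are NP-hard even when the laws are known (Tsitsiklis and Athans 1985). Becker et al. (2004) study planning with independent local dynamics. Ng and Jordan (2000) evaluate many policies on the same random inputs, with guarantees that depend on the complexity of the policy class. We compete with all measurable decentralized policies.

**Subsampling Dense Problems.** Goldreich, Goldwasser, and Ron (1998) showed that a constant-size sample determines the maximum cut density of a graph. Alon et al. (2003) proved that $\mathcal O(\epsilon^{-4}\log(1/\epsilon))$ variables suffice for Boolean CSPs. The logarithm was removed by Rudelson and Vershynin (2007) for arity two and by Mathieu and Schudy (2008). Barak et al. (2011) treat general alphabets of size $q$, and Aaronson, Impagliazzo, and Moshkovitz (2014) apply their theorem to free games. That theorem is sometimes quoted with a sample size linear in $\log q$. Theorem 4 shows that $\log^2q$ is necessary in our model.

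**Techniques.** Greedy assignment of random arrivals, analyzed by a martingale, is due to Mathieu and Schudy. Our entropy bound combines Maurey's sampling argument (Pisier 1981) with volume counting, and we apply it through chaining (Dudley 1967). Our lower bounds use the idea of two-prover commitments (Ben-Or et al. 1988), a variant of the sum-check protocol (Lund et al. 1992), and the standard hard instances for agnostic classification (Devroye and Lugosi 1995).

## 3 Preliminaries

Let $k\ge2$. The inputs $x_{j,t}\sim D_{j,t}$, for $j\in[k]$ and $t\in[H]$, are independent and take values in standard Borel spaces. Write $x_j=(x_{j,t})_t$ and $D_j=\bigotimes_tD_{j,t}$. The action sequence $a_j$ lies in the finite set $\mathcal A_j=\prod_t\mathcal A_{j,t}$. Inputs that nobody observes can be assigned to an agent with a single action. Define
$$A_j=|\mathcal A_j|,\qquad N=\prod_jA_j,\qquad \ell_j=\log(4A_j),\qquad L=\sum_j\ell_j,\qquad \Gamma=\sum_{i\ne j}\ell_i\ell_j .$$
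Logarithms are natural. The letters $C$ and $c$ denote positive absolute constants.

The *record* of agent $j$ is $z_j=(x_j,a_j)$. The payoff $F(z_1,\dots,z_k)\in[0,1]$ is known and measurable. A profile $\pi$ of policies has value $V(\pi)=\mathbb E F$, and $V^\star=\sup_\pi V(\pi)$. A *sample* is an independent copy of the whole input array. A learner maps samples to a profile, possibly at random, and its error is $V^\star-\mathbb EV(\pi)$.

Given samples $X^1,\dots,X^n$, let $\hat D_{j,t}$ be the empirical law of coordinate $(j,t)$, and let $\hat D_j=\bigotimes_t\hat D_{j,t}$. We write $\hat V(\pi)$ and $\hat V^\star$ for values under $\bigotimes_j\hat D_j$. For every fixed $\pi$, independence gives $\mathbb E\hat V(\pi)=V(\pi)$. Hence
$$\mathbb E\hat V^\star\ge V^\star. \tag{1}$$

Write $\langle\mu,h\rangle=\int h\,d\mu$. For a tuple $\mu=(\mu_1,\dots,\mu_k)$ of laws on records, define
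$$\Phi(\mu)=\int F\,d\mu_1\cdots d\mu_k,\qquad h_j^\mu(z_j)=\int F(z_j,z_{-j})\prod_{i\ne j}\mu_i(dz_i).$$
We call $h_j^\mu$ the *field* of agent $j$.

For a function $h$ on the records of agent $j$, empirical dynamic programming sets $Q^h_{j,H}=h$ and
$$U^h_{j,t}(x_{\le t},a_{<t})=\max_{a_t}Q^h_{j,t}(x_{\le t},a_{\le t}),\qquad
Q^h_{j,t-1}(x_{<t},a_{<t})=\int U^h_{j,t}(x_{\le t},a_{<t})\,\hat D_{j,t}(dx_t). \tag{2}$$
The number $Q^h_{j,0}$ is the largest expectation of $h$ that a policy can attain under $\hat D_j$. Let $\mathrm{BR}_j(h)$ be the greedy policy in (2), with ties broken in a fixed order. It is defined on all inputs, including those outside the sample.

## 4 Main Results

### 4.1 Algorithm

A solution of the sampled problem prescribes actions only on sampled inputs. One could extend it by letting every agent best respond to it. However, simultaneous best responses can destroy coordination, even when each is harmless on its own.

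Algorithm 1 therefore makes the change gradually. Each round removes a $1/n$ share of the sampled solution and replaces it with a best response played on a fresh sample. Later rounds adapt to the earlier replacements.

> **Algorithm 1: Gradual replacement**
>
> **Input:** samples $X^1,\dots,X^n,Y^1,\dots,Y^n$, and any profile $\hat\pi$ computed from the $X^i$.
>
> 1. Let $\hat\mu_j$ be the law of $(x_j,\hat\pi_j(x_j))$ for $x_j\sim\hat D_j$. Set $\mu^0=\hat\mu$.
> 2. For $s=1,\dots,n$ and every agent $j$:
>    - set $h_j^s=h_j^{\mu^{s-1}}$ and $\beta_j^s=\mathrm{BR}_j(h_j^s)$;
>    - form the record $Z_j^s=(Y_j^s,\beta_j^s(Y_j^s))$;
>    - set $\mu_j^s=\mu_j^{s-1}+\frac1n(\delta_{Z_j^s}-\hat\mu_j)$.
> 3. Draw $s_1,\dots,s_k$ independently and uniformly from $[n]$. Return $\pi=(\beta_1^{s_1},\dots,\beta_k^{s_k})$.

Each $\mu_j^s=(1-\frac sn)\hat\mu_j+\frac1n\sum_{i\le s}\delta_{Z_j^i}$ is a finitely supported probability measure. The algorithm thus needs only the samples and the payoff function.

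### 4.2 Sample Complexity

**Theorem 1.** *Let $\Delta=CH\sqrt{\Gamma/n}\,\log(2n)$. The output of Algorithm 1 satisfies*
$$\mathbb EV(\pi)\ge\mathbb E\hat V(\hat\pi)-\Delta .$$
*In particular, if $\hat\pi$ is optimal for the sampled problem, then*
$$V^\star-\mathbb EV(\pi)\le\Delta\qquad\text{and}\qquad0\le\mathbb E\hat V^\star-V^\star\le\Delta .$$

Agents with a single action sequence can be merged into one. After merging, $k\le1+\log_2N$, so $\Gamma\le L^2=\mathcal O(\log^2N)$ for $N\ge2$. Hence $\tilde{\mathcal O}(H^2\log^2N/\epsilon^2)$ samples suffice for any number of agents.

The next result shows that the products in $\Gamma$ are necessary.

**Theorem 2.** *Let $A_1,A_2\ge2$ and $d=\lfloor\log_2A_1\rfloor\lfloor\log_2A_2\rfloor$. There is a one-stage, two-agent problem with these action counts such that every learner using $n$ samples satisfies, for some input laws,*
$$V^\star-\mathbb EV(\pi)\ge\tfrac1{96}\min\{1,\sqrt{d/n}\}.$$
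*There are also input laws for which $\mathbb E\hat V^\star-V^\star\ge\frac1{32}\min\{1,\sqrt{d/n}\}$.*

For comparison, suppose that one-stage agents pool their observations. For each observation they choose among $N$ joint actions, so the finite-class bound gives $\mathcal O(\log N/\epsilon^2)$ samples. Taking $A_1=A_2$ in Theorem 2 shows that decentralization squares this logarithm.

We next allow *public* inputs, which both agents observe when they arrive. All inputs remain mutually independent, and both agents remember everything they have seen.

**Theorem 3.** *For every $H\ge2$, there is a two-agent problem with $H$ stages, one private input, $H-1$ public inputs with known uniform laws, and $\log N=\mathcal O(H\log H)$, for which both conclusions of Theorem 2 hold with $d=2^{H-1}$.*

Theorem 1 gives a polynomial bound when all inputs are private. It also does so when all inputs are public, since the agents can then be treated as one. Theorem 3 shows that no bound polynomial in $H$ and $\log N$ covers the mixed case.

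Finally, consider a one-stage team in which all agents have the same input law $D$ and the same $q$ actions. They must use the same randomized rule, each with independent randomness. The optimal value is
$$V_{\rm sh}(D)=\sup\Big\{\int F\,d\mu^{\otimes k}:\ \mu\text{ is a law on records with input marginal }D\Big\}.$$

**Theorem 4.** *Let $\hat D$ be the empirical law of $n$ draws from $D$, and let $\ell=\log(4q)$. Then*
$$\big|\mathbb EV_{\rm sh}(\hat D)-V_{\rm sh}(D)\big|\le\frac{Ck^{3/2}}{\sqrt n}\min\big\{\ell\log(2n),\ \sqrt{q\ell}\big\}.$$
*A shared rule whose expected error obeys the same bound can be learned from $2n$ draws. For $q\ge4$, both the worst-case bias and the minimax learning error are at least $c\min\{1,\log q/\sqrt n\}$.*

To apply this to a CSP of arity $k$, let $D$ be uniform on its $m$ variables. Let $F$ give the satisfied weight of the constraints on a tuple of assigned variables. Rounding each variable independently shows that $V_{\rm sh}(D)$ is within $\binom k2/m$ of the normalized optimum. In the same way, $V_{\rm sh}(\hat D)$ is within $\binom k2/n$ of the optimum of the sampled instance, where repeated draws count as separate variables.

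Changing one draw changes $V_{\rm sh}(\hat D)$ by at most $k/n$, so its standard deviation is $\mathcal O(k/\sqrt n)$. For fixed $k$ and $q$, a sample of $\mathcal O(1/\epsilon^2)$ variables therefore suffices. This order is optimal, since estimating a mean is a special case.

## 5 Proofs Sketch

This section states the main steps. Complete proofs are in the appendix.

Let $\lambda_j^s$ be the law of the record produced by $\beta_j^s$ under the true law $D_j$, and let $\bar\lambda_j=\frac1n\sum_s\lambda_j^s$. Then
$$\Phi(\mu^0)=\hat V(\hat\pi),\qquad\Phi(\bar\lambda)=\mathbb E[V(\pi)\mid X,Y]. \tag{3}$$
We compare these two quantities through $\Phi(\mu^n)$.

### 5.1 Decomposition of the Replacement Loss

Define
$$G_s=\sum_j\Big(Q^{h_j^s}_{j,0}-\langle\lambda_j^s,h_j^s\rangle\Big).$$
This is the amount by which the best responses in round $s$ overestimate their true performance against their fields. To first order, it is the only loss in that round.

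**Lemma 1.** $\ \mathbb E\Phi(\mu^n)\ge\mathbb E\Phi(\mu^0)-\frac1n\sum_s\mathbb EG_s-k^2/n$.

### 5.2 Convergence of Best-Response Values

The policy class is too large for uniform convergence, but the class of fields is much smaller. A list of $T$ random joint records approximates all fields to accuracy about $\sqrt{L/T}$, and it can distinguish only about $e^{LT}$ possibilities. The metric entropy at scale $\gamma$ is therefore of order $L^2/\gamma^2$.

A union bound at a single scale would give the rate $n^{-1/4}$. However, the *value* of a best response is Lipschitz in the field, even though the best response itself is discontinuous. This permits chaining, and every scale contributes only $\mathcal O(L/\sqrt n)$.

**Lemma 2.** *For every $s$, $\ \mathbb EG_s\le CH\sqrt{\Gamma/n}\,\log(2n)$.*

Each policy $\beta_j^s$ is chosen before $Y^s$ is used. A martingale argument then shows that the new records represent the returned policies accurately.

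**Lemma 3.** $\ \mathbb E[\Phi(\mu^n)-\Phi(\bar\lambda)]\le\sqrt{k\log N/(2n)}+k/n$.

### 5.3 Commitments and Lower Bounds

In our hard instances, the policy of agent 2 stores a table of $d$ bits. Agent 1 sees a labeled example and is rewarded for reporting its label. A consistency test makes it unprofitable to report anything other than the stored entry. The team must therefore learn a classifier on $d$ points.

Formally, a *$d$-bit commitment* is a two-agent problem with finite input spaces and the following structure. The first input of agent 1 is a private pair $(u,y)\in[d]\times\{0,1\}$. All other inputs have fixed, known laws. Before seeing any of them, agent 1 takes an action that, together with $u$, determines a claimed bit $v$. An acceptance event depends on $u$, the other inputs and the actions. We require two properties.

- **Completeness.** For every table $\tau:[d]\to\{0,1\}$, some profile always claims $v=\tau(u)$ and is always accepted.
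- **Binding.** Fix $u$ and a policy of agent 2. For any two ways for agent 1 to play that make opposite claims, the acceptance probabilities sum to at most $3/2$.

**Lemma 4.** *For any $d$-bit commitment, the payoff $F=\frac12\mathbf 1\{\text{accept}\}+\frac18\mathbf 1\{v=y\}$ satisfies both lower bounds of Theorem 2.*

A matrix-vector product commits to $b_1b_2$ bits using actions of $b_1$ and $b_2$ bits. With public noise, a multilinear polynomial commits to $2^{H-1}$ bits.

## 6 Discussion

**Remaining Gaps.** For fixed $H$, our error bounds match up to a factor $\log(2n)$ in the worst case over problems with $N$ joint action sequences. For fixed $k$ and $H$, they match in this sense for every choice of action counts with at least two nontrivial agents. We do not show that the factor $H$ in Theorem 1 is necessary. We also leave open whether $\Gamma$ is the right quantity for many agents with few actions each.

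**Computation.** Theorem 1 does not require $\hat\pi$ to be optimal. Any approximation guarantee for explicitly given finite laws therefore carries over to arbitrary unknown laws, with additive loss $\Delta$. For fixed $k$ and $H$, the rest of Algorithm 1 uses a number of payoff evaluations polynomial in $n$ and the $A_j$. We make no efficiency claim when $k$ or $H$ grows.

**Confidence.** The error of a profile is nonnegative, so Markov's inequality turns Theorem 1 into a guarantee with constant probability. To reach probability $1-\delta$, run the algorithm $\mathcal O(\log(1/\delta))$ times on separate samples and select among the outputs on a validation set.

**Timing of Public Information.** A public input that arrives before all other inputs and actions is harmless, because Theorem 1 can be applied separately for each of its values. Theorem 3 relies on public inputs that arrive between the actions of a privately informed agent.

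## 7 Conclusion

Independence of private inputs suffices for learning decentralized policies on arbitrary observation spaces. For a fixed horizon, the sample complexity is $\tilde\Theta(\log^2N/\epsilon^2)$, while adding public noise can make it exponential in the horizon. A natural next step is to classify the information structures that admit polynomial bounds.

## Appendix A: Properties of Fields

We use the following abstract setting. Let $\rho$ be a finitely supported probability measure, and let $\mathcal M$ be the set of probability measures $\nu\le e^\Lambda\rho$. Let $J$ be a nonempty set of agents and put $\ell_J=\sum_{j\in J}\ell_j$.

For each $j\in J$, fix a probability measure $\omega_j$ on inputs and a function $F_j(x,a,z)\in[0,1]$, where $a\in\mathcal A_j$. For probability measures $\nu,\nu'$ on the support of $\rho$, define
$$h_j^\nu(x,a)=\int F_j(x,a,z)\,\nu(dz),\qquad
\operatorname{dist}(\nu,\nu')^2=\sum_{j\in J}\int\max_{a\in\mathcal A_j}\big|h_j^\nu-h_j^{\nu'}\big|^2(x,a)\,\omega_j(dx).$$
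The function $\operatorname{dist}$ is a pseudometric.

**Lemma 5.** *For every integer $T\ge1$, the set $\mathcal M$ contains a $4\sqrt{\ell_J/T}$-net of size at most $2e^{\Lambda T}$.*

*Proof.* Fix $\nu\in\mathcal M$, and let $\nu_T$ be the empirical law of $T$ independent draws from it. For each $j$ and $x$, Hoeffding's inequality and a union bound give
$$\mathbb E\max_a\big|h_j^{\nu_T}-h_j^\nu\big|^2(x,a)\le\int_0^\infty\min\{1,2A_je^{-2Tu}\}\,du=\frac{1+\log(2A_j)}{2T}\le\frac{\ell_j}T .$$
Thus $\mathbb E\operatorname{dist}(\nu_T,\nu)^2\le\ell_J/T$.

Let $E_\nu$ be the set of $T$-tuples whose empirical law is within $2\sqrt{\ell_J/T}$ of $\nu$. Markov's inequality gives $\nu^{\otimes T}(E_\nu)\ge1/2$. Since $\nu\le e^\Lambda\rho$, it follows that $\rho^{\otimes T}(E_\nu)\ge e^{-\Lambda T}/2$.

If two measures are more than $4\sqrt{\ell_J/T}$ apart, their sets $E_\nu$ are disjoint. A family with this pairwise separation therefore has at most $2e^{\Lambda T}$ members. A maximal such family is the required net. ∎

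**Lemma 6.** *Assume $|J|\le\Lambda$. For $\nu\in\mathcal M$ and $a\in\prod_{j\in J}\mathcal A_j$, let $\phi(\nu,a)\in[-1,1]^{J\times[n]}$. Suppose that for all $\nu,\nu'$ and $a$,*
$$\frac1n\sum_{j,i}\big(\phi_{ji}(\nu,a)-\phi_{ji}(\nu',a)\big)^2\le4\operatorname{dist}(\nu,\nu')^2. \tag{4}$$
*Then, for independent uniform signs $\sigma_{ji}$,*
$$\mathbb E\sup_{\nu,a}\frac1n\sum_{j,i}\sigma_{ji}\phi_{ji}(\nu,a)\le C\sqrt{\ell_J\Lambda/n}\,\log(2n).$$

*Proof.* Write $\|\phi\|^2=\frac1n\sum_{j,i}\phi_{ji}^2$. For a finite set $B$ of vectors, the sub-Gaussian maximal inequality gives
$$\mathbb E\max_{\phi\in B}\frac1n\sum_{j,i}\sigma_{ji}\phi_{ji}\le\max_{\phi\in B}\|\phi\|\sqrt{2\log|B|/n}. \tag{5}$$

Every $\phi(\nu,a)$ has norm at most $\sqrt{|J|}$, and $|J|\le\min\{\ell_J,\Lambda\}$. There are at most $e^{\ell_J}$ choices of $a$. Apply Lemma 5 with $T=4^p$ and use (4). The vectors $\phi(\nu,a)$ then contain a net $B_p$ of radius $\gamma_p$, where
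$$\gamma_p=\min\{8\sqrt{\ell_J}\,2^{-p},\,2\sqrt{|J|}\},\qquad\log|B_p|\le\ell_J+2\Lambda4^p.$$

Put $P=\lceil\log_4n\rceil$. Given $\phi$, let $\phi^P$ be a nearest point in $B_P$. For $p=P,\dots,1$, let $\phi^{p-1}$ be a fixed nearest point to $\phi^p$ in $B_{p-1}$. Decompose
$$\phi=\phi^0+\sum_{p=1}^P(\phi^p-\phi^{p-1})+(\phi-\phi^P).$$

By (5), the first term contributes at most $\sqrt{2|J|(\ell_J+2\Lambda)/n}\le3\sqrt{\ell_J\Lambda/n}$.

The $p$-th difference takes at most $|B_p|$ values, each of norm at most $\gamma_{p-1}$. By (5), it contributes at most
$$\gamma_{p-1}\frac{\sqrt{2\ell_J}+2^{p+1}\sqrt\Lambda}{\sqrt n}\le\frac{2\sqrt{2|J|\ell_J}+32\sqrt{\ell_J\Lambda}}{\sqrt n}\le35\sqrt{\ell_J\Lambda/n}.$$

By Cauchy–Schwarz, the last term contributes at most $\sqrt{|J|}\,\gamma_P\le8\sqrt{\ell_J\Lambda/n}$. The total is at most $(11+35P)\sqrt{\ell_J\Lambda/n}$. ∎

## Appendix B: Upper Bound Proofs

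Order the agents so that $\ell_1$ is largest. Since every $\ell_j>1$,
$$\Gamma=\sum_j\ell_j(L-\ell_j)\ge L(L-\ell_1)\ge(k-1)L\ge\tfrac12kL\ge\tfrac12k^2. \tag{6}$$

### B.1 Proof of Lemma 1

Fix $s$. Let $e_j=\delta_{Z_j^s}-\hat\mu_j$ and $g(\theta)=\Phi(\mu^{s-1}+\theta e/n)$ for $\theta\in[0,1]$. Every argument of $\Phi$ on this segment is a tuple of probability measures. By multilinearity,
$$g'(0)=\frac1n\sum_j\langle e_j,h_j^s\rangle .$$

The derivative $g''$ is $n^{-2}$ times a sum of $k(k-1)$ terms. Each term integrates $F$ against some $e_i\otimes e_j$ and against probability measures in the other coordinates. Expanding $e_i\otimes e_j$ gives two positive and two negative integrals, each of magnitude at most one. Thus $|g''|\le2k^2/n^2$, and
$$\Phi(\mu^s)-\Phi(\mu^{s-1})\ge\frac1n\sum_j\big(h_j^s(Z_j^s)-\langle\hat\mu_j,h_j^s\rangle\big)-\frac{k^2}{n^2}.$$

Given $X$ and $Y^1,\dots,Y^{s-1}$, the record $Z_j^s$ has law $\lambda_j^s$. Moreover, $\hat\mu_j$ is generated by a policy under $\hat D_j$, so $\langle\hat\mu_j,h_j^s\rangle\le Q_{j,0}^{h_j^s}$. The conditional expectation of the right side is therefore at least $-G_s/n-k^2/n^2$. Summing over $s$ proves the lemma. ∎

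### B.2 Proof of Lemma 2

**Telescoping.** Fix $s$. Let $W$ be a fresh input array and let $a_j=\beta_j^s(W_j)$. Define
$$\psi_{j,t}(x)=U_{j,t}^{h_j^s}\big((W_{j,<t},x),a_{j,<t}\big).$$
Along the record $(W_j,a_j)$, equation (2) and greediness give $Q_{j,t-1}=\langle\hat D_{j,t},\psi_{j,t}\rangle$ and $Q_{j,t}=\psi_{j,t}(W_{j,t})$. The input $W_{j,t}$ is independent of $\psi_{j,t}$. Summing the differences over $t$ yields
$$\mathbb EG_s=\sum_{t=1}^H\mathbb E\sum_j\langle\hat D_{j,t}-D_{j,t},\psi_{j,t}\rangle. \tag{7}$$
Fix $t$. We bound the inner sum separately over $J=\{1\}$ and $J=\{2,\dots,k\}$.

**Symmetrization.** Generate the stage-$t$ coordinates of $X$ as follows. For every $j\in[k]$ and $i\in[n]$, draw independent points $\xi_{ji}^+,\xi_{ji}^-\sim D_{j,t}$ and a uniform sign $\sigma_{ji}$. Set $X^i_{j,t}=\xi_{ji}^{\sigma_{ji}}$. The unused points have law $D_{j,t}$ and are independent of $(X,Y,W)$. Hence
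$$\mathbb E\sum_{j\in J}\langle\hat D_{j,t}-D_{j,t},\psi_{j,t}\rangle=\mathbb E\,\frac1n\sum_{j\in J}\sum_i\sigma_{ji}\big[\psi_{j,t}(\xi_{ji}^+)-\psi_{j,t}(\xi_{ji}^-)\big]. \tag{8}$$
Condition on the points $\xi^\pm_{ji}$, on $Y$ and $W$, and on all coordinates of $X$ outside stage $t$. Only the signs remain random.

**A class that does not depend on the signs.** Let $\bar D_j$ be $\hat D_j$ with its $t$-th factor replaced by the empirical law of the $2n$ points $\xi_{ji}^\pm$. Define
$$\rho_j=\frac12\Big(\bar D_j+\frac1n\sum_i\delta_{Y_j^i}\Big)\otimes\mathrm{Unif}(\mathcal A_j).$$
This measure does not depend on the signs. The input marginal of $\mu_j^{s-1}$ is at most $\hat D_j+\frac1n\sum_i\delta_{Y_j^i}$, and $\hat D_j\le2\bar D_j$. Therefore, for every choice of signs,
$$\mu_j^{s-1}\le4A_j\rho_j=e^{\ell_j}\rho_j. \tag{9}$$

Use the setting of Appendix A with $F_j(x,a,z)=F((x,a),z_{-j})$ and the following reference measures.

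- For $J=\{1\}$, take $\rho=\bigotimes_{j\ge2}\rho_j$ and $\Lambda=L-\ell_1$.
- For $J=\{2,\dots,k\}$, take $\rho=\bigotimes_j\rho_j$ and $\Lambda=L$.

In both cases $|J|\le\Lambda$, and (6) gives $\ell_J\Lambda\le\Gamma$. By (9), the fields $(h_j^s)_{j\in J}$ equal $(h_j^\nu)_{j\in J}$ for some $\nu\in\mathcal M$.

**Lipschitz property.** Let $\omega_j$ be $\bar D_j$ with its first $t-1$ coordinates fixed to $W_{j,<t}$. For arbitrary $\nu\in\mathcal M$ and $a\in\prod_{j\in J}\mathcal A_j$, put
$$\phi_{ji}(\nu,a)=U_{j,t}^{h_j^\nu}\big((W_{j,<t},\xi_{ji}^+),a_{j,<t}\big)-U_{j,t}^{h_j^\nu}\big((W_{j,<t},\xi_{ji}^-),a_{j,<t}\big).$$
For fixed $h$, the function $U_{j,t}^h$ uses only samples from stages after $t$. Thus $\phi$ does not depend on the signs. Backward induction in (2) gives
$$\big|U_{j,t}^h-U_{j,t}^{h'}\big|(x_{\le t},a_{<t})\le\int\max_{a'\in\mathcal A_j}|h-h'|(x,a')\prod_{t'>t}\hat D_{j,t'}(dx_{t'}).$$
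Jensen's inequality and $(b-b')^2\le2b^2+2b'^2$ now imply (4).

The average in (8) is at most the supremum in Lemma 6, so its expectation is at most $C\sqrt{\Gamma/n}\log(2n)$. Summing over the two sets $J$ and the $H$ stages in (7) completes the proof. ∎

### B.3 Proof of Lemma 3

For a joint record $z$, define
$$M(z)=\sum_j\langle\mu_j^n-\bar\lambda_j,F(\cdot,z_{-j})\rangle=\frac1n\sum_{s,j}\langle\delta_{Z_j^s}-\lambda_j^s,F(\cdot,z_{-j})\rangle .$$
Let $\kappa_\theta=\bigotimes_j\big(\theta\mu_j^n+(1-\theta)\bar\lambda_j\big)$. Differentiating along this path gives
$$\Phi(\mu^n)-\Phi(\bar\lambda)=\int_0^1\langle\kappa_\theta,M\rangle\,d\theta .$$

Fix $\theta$ and draw an extra sample $Y^0$. Independently for each $j$, set $I_j=0$ with probability $1-\theta$, and otherwise draw $I_j$ uniformly from $[n]$. Given $X$ and $Y^1,\dots,Y^n$, the array $w=(Y_j^{I_j})_j$ is distributed as the inputs under $\kappa_\theta$. Hence
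$$\mathbb E\langle\kappa_\theta,M\rangle\le\mathbb E\max_aM(w,a),$$
where the maximum is over the $N$ joint action sequences.

Condition on $X$, $I$ and $w$, and fix $a$. The variables $Y_j^s$ with $s\ne I_j$ remain independent with laws $D_j$. Reveal them in lexicographic order of $(s,j)$.

The policy $\beta_j^s$ depends only on $X$ and $Y^1,\dots,Y^{s-1}$. The terms of $M(w,a)$ with $s\ne I_j$ are therefore martingale differences. There are at most $nk$ of them, and each lies in a predictable interval of length $1/n$. By Hoeffding's lemma, their sum is sub-Gaussian with variance proxy $k/(4n)$. Its expected maximum over $a$ is at most $\sqrt{k\log N/(2n)}$.

The remaining terms sum to at most $k/n$. Integrating over $\theta$ proves the lemma. ∎

### B.4 Proof of Theorem 1

The claim is trivial if $\Gamma>n$, so assume $\Gamma\le n$. Equation (3) and Lemmas 1–3 give
$$\mathbb E\hat V(\hat\pi)-\mathbb EV(\pi)\le CH\sqrt{\frac\Gamma n}\log(2n)+\sqrt{\frac{k\log N}{2n}}+\frac{k^2+k}n .$$
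By (6) and $\log N\le L$, the last two terms sum to at most $5\sqrt{\Gamma/n}$. This proves the first claim. If $\hat\pi$ is optimal, then (1) gives
$$V^\star\le\mathbb E\hat V^\star\le\mathbb EV(\pi)+\Delta\le V^\star+\Delta,$$
which proves the other two. ∎

## Appendix C: Lower Bound Proofs

### C.1 Proof of Lemma 4

**Decoding a policy.** Fix a profile $\pi$. Let $p_v(u)$ be the largest acceptance probability that agent 1 can achieve against $\pi_2$ with index $u$ and claim $v$. Define $\tau_\pi(u)\in\arg\max_vp_v(u)$. This table does not depend on the law of $(u,y)$.

By binding, the claim $1-\tau_\pi(u)$ is accepted with probability at most $3/4$. Its expected payoff is thus at most $\frac38+\frac18=\frac12$. The claim $\tau_\pi(u)$ earns at most $\frac12+\frac18\mathbf 1\{\tau_\pi(u)=y\}$. Together with completeness, this gives
$$V(\pi)\le\tfrac12+\tfrac18\Pr[\tau_\pi(u)=y],\qquad V^\star=\tfrac12+\tfrac18\max_\tau\Pr[\tau(u)=y]. \tag{10}$$

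**Learning error.** Let $\eta=\frac13\min\{1,\sqrt{d/n}\}$, and draw a table $\tau^\circ$ uniformly. Let $u$ be uniform, and let $y=\tau^\circ(u)$ with probability $(1+\eta)/2$. By (10),
$$V^\star-V(\pi)\ge\frac\eta{8d}\,\big|\{u:\tau_\pi(u)\ne\tau^\circ(u)\}\big|.$$
For two tables that differ in one entry, the KL divergence between the laws of $n$ samples is
$$\frac nd\,\eta\log\frac{1+\eta}{1-\eta}\le\frac{3n\eta^2}d\le\frac13 .$$
By Pinsker's inequality, their total variation distance is below $1/2$. Every learner therefore gets each entry wrong with probability at least $1/4$. Its error, averaged over $\tau^\circ$, is at least $\eta/32$. This is the first bound.

**Bias of the sampled value.** Let $(u,y)$ be uniform, so that $V^\star=\frac12+\frac1{16}$. Let $S_u$ be the number of samples equal to $(u,1)$ minus the number equal to $(u,0)$. Applying completeness to the majority table gives
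$$\hat V^\star-V^\star\ge\frac1{16n}\sum_u|S_u| .$$
Put $\chi=n/d$. Then $\mathbb ES_u^2=\chi$ and $\mathbb ES_u^4\le\chi+3\chi^2$. Hölder's inequality yields
$$\mathbb E|S_u|\ge\frac{(\mathbb ES_u^2)^{3/2}}{(\mathbb ES_u^4)^{1/2}}\ge\frac\chi{\sqrt{1+3\chi}}\ge\tfrac12\min\{\chi,\sqrt\chi\}.$$
Substituting gives the second bound. ∎

### C.2 Proof of Theorem 2

Let $b_j=\lfloor\log_2A_j\rfloor$. Treat any surplus actions as duplicates of existing ones. A table is a matrix $\tau\in\mathbb F_2^{b_2\times b_1}$, and an index is a position $u=(i,p)$.

Agent 1 chooses $\alpha\in\mathbb F_2^{b_1}$, which claims the bit $v=\alpha_p$. Agent 2 privately observes a uniform $r\in\mathbb F_2^{b_1}$ and chooses $g\in\mathbb F_2^{b_2}$. The play is accepted if $\alpha\cdot r=g_i$.

For completeness, agent 1 plays row $i$ of $\tau$ and agent 2 plays $g=\tau r$.

For binding, opposite claims come from distinct vectors $\alpha$ and $\alpha'$. Both are accepted only if $\alpha\cdot r=\alpha'\cdot r$, which has probability $1/2$. Their acceptance probabilities thus sum to at most $3/2$. Lemma 4 applies with $d=b_1b_2$. ∎

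### C.3 Proof of Theorem 3

Let $m=H-1$, and let $\mathbb F$ be a field whose size is a power of two in $[2m,4m)$. The indices are $u\in\{0,1\}^m\subset\mathbb F^m$. The public inputs $r_1,\dots,r_m$ are uniform in $\mathbb F$, and $r_t$ arrives at stage $t+1$.

Agent 1 sees $(u,y)$ and chooses its claim $v$ at stage 1. At each stage $t\le m$, it also chooses $\alpha_t\in\mathbb F$. Agent 2 chooses $g\in\mathbb F$ at stage $m+1$. Define
$$v_0=v,\qquad v_t=v_{t-1}+\alpha_t(r_t-u_t).$$
The play is accepted if $v_m=g$. Here $N=2|\mathbb F|^{m+1}$, so $\log N=\mathcal O(H\log H)$.

For completeness, let $\tilde\tau:\mathbb F^m\to\mathbb F$ be the multilinear extension of $\tau$. Agent 1 claims $\tau(u)$ and chooses $\alpha_t$ to be the slope of the affine function
$$\tilde\tau(r_1,\dots,r_{t-1},\,\cdot\,,u_{t+1},\dots,u_m).$$
By induction, $v_t=\tilde\tau(r_{\le t},u_{>t})$. Agent 2 plays $g=\tilde\tau(r)$, and the play is always accepted.

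For binding, run two strategies with opposite claims on the same public inputs. Call their sequences $v_t$ and $v'_t$, so that $v_0\ne v'_0$. Both slopes at step $t$ are chosen before $r_t$ arrives. If $v_{t-1}\ne v'_{t-1}$, then at most one value of $r_t$ makes $v_t=v'_t$. Hence
$$\Pr[v_m=v'_m]\le m/|\mathbb F|\le1/2 .$$
Agent 2 takes the same action in both runs, so both can be accepted only on this event. Lemma 4 applies with $d=2^m$. ∎

## Appendix D: Proof of Theorem 4

Averaging $F$ over permutations of its arguments changes no value, so assume that $F$ is symmetric. We may also assume $k^3\le n$, since otherwise the upper bound is trivial. For a single law $\mu$ on records, write
$$\Phi(\mu)=\int F\,d\mu^{\otimes k},\qquad h^\mu(z)=\int F(z,\cdot)\,d\mu^{\otimes(k-1)}.$$

Run Algorithm 1 with one measure in place of the $k$ measures. Start from a maximizer $\hat\mu$ for $\hat D$, which exists by compactness. In round $s$, set $h^s=h^{\mu^{s-1}}$ and $\beta^s(x)\in\arg\max_ah^s(x,a)$, and use one fresh draw $Y^s\sim D$. The returned rule plays $\beta^s(x)$ for a uniformly random $s$. Its value is $\Phi(\bar\lambda)$.

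**Replacement loss.** In the proof of Lemma 1, we now have $g'(0)=\frac kn\langle e,h^s\rangle$. The bound $|g''|\le2k^2/n^2$ is unchanged. Put $\psi^s(x)=\max_ah^s(x,a)$. Since $\langle\hat\mu,h^s\rangle\le\langle\hat D,\psi^s\rangle$,
$$\mathbb E\Phi(\mu^n)\ge\mathbb EV_{\rm sh}(\hat D)-\frac kn\sum_s\mathbb E\langle\hat D-D,\psi^s\rangle-\frac{k^2}n. \tag{11}$$

**First bound on the fields.** Symmetrize as in (8). As in (9), $\mu^{s-1}\le e^\ell\rho_1$ for a measure $\rho_1$ that does not depend on the signs. Apply Lemma 6 with a singleton $J$, with $\rho=\rho_1^{\otimes(k-1)}$, and with $\Lambda=(k-1)\ell$. This gives
$$\mathbb E\langle\hat D-D,\psi^s\rangle\le C\ell\sqrt{k/n}\,\log(2n). \tag{12}$$

**Second bound on the fields.** We use the contraction inequality of Maurer (2016). If $f:\mathbb R^q\to\mathbb R$ is 1-Lipschitz in the Euclidean norm and $B\subset(\mathbb R^q)^n$ is bounded, then
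$$\mathbb E\sup_{b\in B}\sum_i\sigma_if(b_i)\le\sqrt2\;\mathbb E\sup_{b\in B}\sum_{i,a}\sigma_{ia}b_{ia},$$
where all signs are independent and uniform.

Apply this with $f=\max$ to each of the two halves of (8). Each half is at most $\sqrt2\,\mathbb E\sup_{\nu\in\mathcal M}\langle\nu,R\rangle$, where
$$R(z)=\frac1n\sum_{i,a}\sigma_{ia}F\big((\xi_i^\pm,a),z\big).$$
For $\zeta>0$ and $\nu\in\mathcal M$, Jensen's inequality gives $e^{\zeta\langle\nu,R\rangle}\le e^\Lambda\langle\rho,e^{\zeta R}\rangle$. Also, $\mathbb Ee^{\zeta R(z)}\le e^{\zeta^2q/(2n)}$ for every $z$. Optimizing over $\zeta$ yields $\mathbb E\sup_\nu\langle\nu,R\rangle\le\sqrt{2q\Lambda/n}$. Therefore
$$\mathbb E\langle\hat D-D,\psi^s\rangle\le4\sqrt{qk\ell/n}. \tag{13}$$

**Passing to the true law.** As in Lemma 3,
$$\Phi(\mu^n)-\Phi(\bar\lambda)=k\int_0^1\!\!\int\langle\mu^n-\bar\lambda,F(\cdot,z)\rangle\,\big(\theta\mu^n+(1-\theta)\bar\lambda\big)^{\otimes(k-1)}(dz)\,d\theta .$$
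Generate each of the $k-1$ inputs in $z$ as a fresh draw with probability $1-\theta$, and otherwise as a uniformly chosen $Y^s$. Condition on $X$, on these inputs and on their indices.

At most $k-1$ of the draws $Y^s$ are then fixed. For each of the $q^{k-1}$ action tuples, the other terms form a martingale with variance proxy $1/(4n)$. Hence
$$\mathbb E[\Phi(\mu^n)-\Phi(\bar\lambda)]\le k\sqrt{k\log q/(2n)}+k^2/n. \tag{14}$$

**Combining the bounds.** Equations (11)–(14) show that $\mathbb EV_{\rm sh}(\hat D)-\mathbb E\Phi(\bar\lambda)$ is at most the bound in the theorem. We also have $\Phi(\bar\lambda)\le V_{\rm sh}(D)$.

In the other direction, $k$ independent uniform indices in $[n]$ are distinct with probability at least $1-\binom k2/n$. Evaluating any fixed rule on $\hat D$ therefore gives
$$\mathbb EV_{\rm sh}(\hat D)\ge V_{\rm sh}(D)-\tbinom k2/n .$$
These three inequalities prove both upper bounds.

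**Lower bounds.** Use the instance of Section C.2 with $b_1=b_2=\lfloor\log_4q\rfloor$, and let every agent carry both roles. Its input is $(u,y,r)$ and its action is $(\alpha,g)$. The payoff uses $(u,y,\alpha)$ from agent 1 and $(r,g)$ from agent 2, and it ignores all other agents.

Every profile of the original instance defines a shared rule with the same value. Conversely, fix a shared rule and condition on the unused inputs and on the agents' randomization. The result is a profile of the original instance. Thus $V_{\rm sh}(D)=V^\star$, and the bias bound of Lemma 4 applies unchanged.

After this conditioning, the policy of agent 2 depends on the unknown law only through the training data and its own unused pair $(u,y)$. That pair is one additional sample. The learning bound of Lemma 4 therefore applies with the sample size increased by one. Since $\sqrt d=\lfloor\log_4q\rfloor\ge c\log q$, both lower bounds follow. ∎
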